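# Generalized expectation estimation of a population spectral distribution from uncorrelated but dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Yao (2015) proved a central limit theorem for their generalized expectation estimator of a population spectral distribution. They assumed independent observations and covariance matrices of bounded norm. We remove independence in time, for real data whose dimension is proportional to the sample size. The latent coordinates remain independent of one another. Each may be any standardized martingale difference sequence, provided that the fourth powers are uniformly integrable and the squares have short memory and satisfy a Lindeberg condition. Given the other conditions, the last one is necessary already for the trace. The estimator keeps its rate $n$, but its limiting mean and covariance acquire explicit terms governed by the long-run variances of the squares. For logarithmic test functions, no bound on the population eigenvalues is needed. For stationary coordinates whose squares satisfy Hannan's condition, we estimate the new terms consistently without fitting a volatility model.

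**Keywords** Large sample covariance matrix · Population spectral distribution · Generalized expectation estimation · Martingale differences · GARCH · Long-run variance

## 1 Introduction

Let $\mathbf x_t=\Sigma_p^{1/2}w_{\cdot t}$, $1\le t\le n$, be observations in $\mathbb R^p$, where $w_{\cdot t}$ is the $t$-th column of a $p\times n$ matrix $W$ of standardized variables. Write $H_p$ for the empirical distribution of the eigenvalues of $\Sigma_p$. This measure, or its limit $H$, is the population spectral distribution (PSD). When $p$ is comparable to $n$, the eigenvalues of $S_n=n^{-1}\sum_t\mathbf x_t\mathbf x_t^T$ give a distorted picture of it.

Building on the contour method of Mestre (2008), Li and Yao (2015) estimate *generalized expectations* $H_p(f)=\int f\,dH_p$ for analytic $f$, and use them to fit a parametric PSD. Their main result is a central limit theorem (CLT) at rate $n$. It requires i.i.d. entries in $W$ with the Gaussian fourth moment, and bounded $\|\Sigma_p\|$. Their application to stock returns falls outside these assumptions. As they point out, returns are uncorrelated but dependent in time, and they suggest on empirical grounds that the theory extends to such data. Moreover, the PSD they fit has unbounded support.

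Their proof rests on the CLT of Bai and Silverstein (2004). That theorem was extended to general fourth moments by Pan and Zhou (2008) and Najim and Yao (2016), and to diverging spikes by Liu et al. (2023). Deitmar (2025) studies a related estimator of $H_p(f)$, with a CLT for Gaussian data, and Cheng (2026) gives dimension-free deterministic approximations. All these works assume independent observations.

The CLTs of Li et al. (2019) and Hazarika and Paul (2026) allow linear dependence through separable covariance structures, which do not describe volatility clustering. For nonlinear dependence, limiting spectra are studied in Bai and Zhou (2008) and Ding and Zheng (2024). The closest fluctuation result known to us is that of Guédon et al. (2014). With time and coordinates exchanged, it corresponds to a diagonal $\Sigma_p$ and sign-symmetric rows whose squared entries are nearly uncorrelated.

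In this paper the rows of $W$ are independent martingale difference sequences, subject to the moment and short-memory conditions of Sect. 3. Since $\Sigma_p$ need not be diagonal, neither the rows nor the columns of the data matrix need be independent. We find that the suggestion of Li and Yao is right as regards the rate and asymptotic normality, but that the bias and standard errors change. The fourth cumulant in the formulas of Najim and Yao (2016) must be replaced, row by row, by the long-run variance of the squares minus two. For logarithmic test functions we also remove the bound on $\|\Sigma_p\|$. Under a stationarity and weak dependence assumption, we estimate the corrections from the data. Complex data, sample correlation matrices, long memory and a volatility factor common to all coordinates are not treated.

The proofs use Lindeberg replacement (Chatterjee, 2006) on a linearized resolvent (Knowles and Yin, 2017). Outliers are excluded by the method of Haagerup and Thorbjørnsen (2005), and the variance estimator adapts the series estimators of Phillips (2005) and Müller (2007). The additional idea is that the fourth cumulant operator of a martingale difference row has squared Hilbert–Schmidt norm $O(n)$, although it acts on a space of dimension $n^2$. Such an operator hardly sees the random part of a resolvent, so no mixing condition is needed.

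Section 2 defines the estimators and Sect. 3 states the results. Sections 4 and 5 treat GARCH coordinates and the inverse cubic PSD. The proofs are in Sect. 6.

## 2 Generalized expectation estimation

The Gram matrix $\underline S_n=W^T\Sigma_pW/n$ is observable. Put
$$\underline G(z)=(\underline S_n-zI)^{-1},\qquad \underline s_n(z)=n^{-1}\operatorname{tr}\underline G(z).$$
Let $c=\lim p/n$, and let $\underline s$ be the companion Marčenko–Pastur Stieltjes transform for $(c,H)$. Then $u=u(z)=-1/\underline s(z)$ satisfies (Silverstein, 1995)
$$z=u+c\int\frac{tu}{u-t}\,dH(t).\tag{1}$$
The corresponding functions for $(p/n,H_p)$ are denoted by $\underline s_n^0$ and $u_n^0$.

**Bounded spectra.** Suppose that $\sup_p\|\Sigma_p\|<\infty$, and let
$$\mathcal I=\big[\liminf\lambda_{\min}(\Sigma_p)\,1_{\{c<1\}}(1-\sqrt c)^2,\ \limsup\|\Sigma_p\|(1+\sqrt c)^2\big].$$
Fix a positively oriented rectangle $\mathcal C$, symmetric about the real axis, that encloses $\mathcal I$ and does not pass through $0$. Put $\mathcal D=u(\mathcal C)$. Call $f$ *admissible* if it is analytic near the closed region bounded by $\mathcal D$ and real on the real axis. The estimator of Li and Yao is
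$$\widehat H(f)=\Big(1-\frac np\Big)f(0)+\frac np\,\frac1{2\pi\mathrm i}\oint_{\mathcal C}z\,\underline s_n'(z)f(-1/\underline s_n(z))\,dz,\tag{2}$$
where the first term is omitted if $\mathcal C$ does not enclose $0$.

**Arbitrary spectra.** In general no fixed contour encloses the spectrum. We then use $f_\kappa(t)=\log(1+t/\kappa)$, where $\kappa>0$ satisfies
$$c\int\frac t{t+\kappa}\,dH(t)<1.\tag{3}$$
This holds for all large $\kappa$, and for all $\kappa>0$ if $c\le1$. We define
$$\widehat H(f_\kappa)=\frac1p\sup_{\eta>0}\Big\{\log\det\frac{\underline S_n+\eta I}{\kappa}+n\Big(1-\frac\eta\kappa\Big)\Big\}.\tag{4}$$
The maximizer $\widehat\eta$, when it exists, solves $\underline s_n(-\widehat\eta)=1/\kappa$. Log-determinant estimators of this kind are familiar in G-estimation; see Kammoun et al. (2013).

For a model $H(\theta)$, $\theta\in\mathbb R^q$, choose $f_1,\dots,f_q$ such that $g(\theta)=(\int f_j\,dH(\theta))_{j\le q}$ is one-to-one. The generalized expectation estimator (GEE) is $\widehat\theta_n=g^{-1}(\widehat{\boldsymbol\gamma}_n)$, where $\widehat{\boldsymbol\gamma}_n=(\widehat H(f_j))_{j\le q}$. We also write $\boldsymbol\gamma_p=(H_p(f_j))_{j\le q}$.

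## 3 Asymptotic properties

**Assumption (a).** $n,p\to\infty$ with $p/n\to c\in(0,\infty)$.

**Assumption (b).** The array $(w_{it})$ is real and has independent rows, which satisfy the following conditions.

- (b1) Each row is a martingale difference sequence in $t$, with $\mathrm Ew_{it}^2=1$. The family $\{w_{it}^4\}$ is uniformly integrable.
- (b2) The covariance matrix of $(w_{i1}^2,\dots,w_{in}^2)$ has spectral norm bounded uniformly in $i$ and $n$.
- (b3) With $\delta_i=n^{-1}\sum_{t\le n}(w_{it}^2-1)$, we have $\sum_{i\le p}\mathrm E\,\delta_i^21_{\{|\delta_i|>\varepsilon\}}\to0$ for every $\varepsilon>0$.

**Assumption (c).** The matrices $\Sigma_p$ are nonrandom and nonnegative definite, and $H_p$ converges weakly to a probability measure $H$ on $[0,\infty)$.

The rows need not be stationary or identically distributed. Define
$$\tau_i=\frac1n\operatorname{Var}\Big(\sum_{t\le n}w_{it}^2\Big),\qquad L(u)=\Sigma_p(\Sigma_p-uI)^{-1},$$
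and the kernels
$$\Gamma_n(u,v)=-2\log\Big\{1-\frac1n\operatorname{tr}L(u)L(v)\Big\},\qquad K_n(u,v)=\frac1n\sum_{i\le p}(\tau_i-2)L_{ii}(u)L_{ii}(v).$$
The first converges to a kernel $\Gamma$, while the second is bounded but need not converge. We therefore call a sequence *asymptotically* $N(\mu_n,\Phi_n)$ if the Prokhorov distance between its law and this normal law tends to zero.

**Theorem 1** *Assume* (a)–(c) *and $\sup_p\|\Sigma_p\|<\infty$. Let $f_1,\dots,f_q$ be admissible, and use the estimator* (2)*. Then $p(\widehat{\boldsymbol\gamma}_n-\boldsymbol\gamma_p)$ is asymptotically $N(\mu_n,\Phi_n)$, where*
$$\mu_{n,j}=\frac1{2\pi\mathrm i}\oint_{\mathcal D}f_j'(u)\Big(\frac{\Gamma_n}4+\frac{K_n}2\Big)(u,u)\,du,$$
$$\Phi_{n,jl}=-\frac1{4\pi^2}\oint_{\mathcal D}\oint_{\mathcal D}f_j'(u)f_l'(v)(\Gamma_n+K_n)(u,v)\,du\,dv.$$

Real i.i.d. entries with a finite fourth moment satisfy (b), with $\tau_i=\mathrm Ew_{11}^4-1$. If that moment is $3$, then $K_n=0$ and we recover Theorem 2(ii) of Li and Yao (2015), for the contours used in their proof. In general, Cauchy's formula shows that $K_n$ contributes
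$$\frac1n\sum_i(\tau_i-2)\,[\Sigma_pf_j'(\Sigma_p)]_{ii}\,[\Sigma_pf_l'(\Sigma_p)]_{ii}$$
to the covariance.

Condition (b3) cannot be weakened. Take $\Sigma_p=I$ and $f(t)=t$. When the contour encloses $0$ and all sample eigenvalues, (2) equals $p^{-1}\operatorname{tr}S_n$, and $\operatorname{tr}S_n-p=\sum_i\delta_i$. Under (b2), the $\delta_i$ are independent with variances $\tau_i/n=O(1/n)$. By the Lindeberg–Feller theorem, their sum is asymptotically $N(0,n^{-1}\sum_i\tau_i)$ if and only if (b3) holds.

Nor does (b3) follow from the other conditions. Let the rows be copies of $w_t=e_t\{1+\cos(\phi+t\psi)\}^{1/2}$, where the signs $e_t$ and the angles $\phi,\psi$ are independent and uniform. This is a bounded stationary martingale difference sequence with uncorrelated squares. Yet $\delta_i\ge1/2$ whenever $|\phi|\le1/4$ and $|\psi|\le1/(4n)$, an event with probability of order $1/n$.

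**Theorem 2** *Assume* (a)–(c)*, with no bound on $\|\Sigma_p\|$. Let $f_j=f_{\kappa_j}$, where each $\kappa_j$ satisfies* (3)*, and use the estimator* (4)*. Then $p(\widehat{\boldsymbol\gamma}_n-\boldsymbol\gamma_p)$ is asymptotically $N(\mu_n,\Phi_n)$, where*
$$\mu_{n,j}=-\Big(\frac{\Gamma_n}4+\frac{K_n}2\Big)(-\kappa_j,-\kappa_j),\qquad \Phi_{n,jl}=(\Gamma_n+K_n)(-\kappa_j,-\kappa_l).$$

**Theorem 3** *In the setting of Theorem* 1 *or* 2*, suppose that $\boldsymbol\gamma_p\to g(\theta_0)$ for an interior point $\theta_0$. Suppose also that $g$ is continuously differentiable near $\theta_0$, with invertible Jacobian $J$ at $\theta_0$. Then $\widehat\theta_n\to\theta_0$ in probability, and $p\{\widehat\theta_n-g^{-1}(\boldsymbol\gamma_p)\}$ is asymptotically $N(J^{-1}\mu_n,J^{-1}\Phi_nJ^{-T})$.*

This follows from Theorems 1 and 2 by the inverse function theorem and the delta method.

The kernel $K_n$ depends on the latent volatility dynamics and on the eigenvectors of $\Sigma_p$. It can be estimated without knowing either, under the following assumption. By Lemma 1, this assumption implies (b).

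**Assumption (b′).** The rows are real, independent and stationary, are indexed by $t\in\mathbb Z$, and satisfy (b1) for filtrations $\mathcal F_{i,t}$. Put $\Pi_{i,t}=\mathrm E(\cdot|\mathcal F_{i,t})-\mathrm E(\cdot|\mathcal F_{i,t-1})$. The squares satisfy the condition of Hannan (1973):
$$w_{it}^2-1=\sum_{j\ge0}\Pi_{i,t-j}w_{it}^2,\qquad \|\Pi_{i,t-j}w_{it}^2\|_{L^2}\le\vartheta_j,\qquad\sum_j\vartheta_j<\infty.$$

For $k\ge1$, let $\Psi_k=\operatorname{diag}\{\sqrt2\cos(\pi k(t-\frac12)/n):t\le n\}$. Define
$$V_k(z)=\frac{\operatorname{tr}\underline G(z)\Psi_k}{\underline s_n(z)},\qquad\widehat Q(z_1,z_2)=\frac{\operatorname{tr}\underline G(z_1)\underline G(z_2)}{n\,\underline s_n(z_1)\underline s_n(z_2)},$$
$$\widehat\Gamma=2\log\widehat Q,\qquad\widehat K(z_1,z_2)=\frac1m\sum_{k=1}^mV_k(z_1)V_k(z_2)-2\{\widehat Q(z_1,z_2)-1\}.$$
Substituting $\widehat\Gamma,\widehat K$ for $\Gamma_n,K_n$ gives estimators $\widehat\mu,\widehat\Phi$. In Theorem 1 we integrate over $z\in\mathcal C$ with $u=-1/\underline s_n(z)$. In Theorem 2 we evaluate at $z_j=-\widehat\eta_j$.

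**Theorem 4** *In the setting of Theorem* 1 *or* 2*, assume* (b′)*. Then, for every $\varepsilon>0$,*
$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathrm P\big(|\widehat\mu-\mu_n|+\|\widehat\Phi-\Phi_n\|>\varepsilon\big)=0.$$
*Hence, if $\liminf\lambda_{\min}(\Phi_n)>0$ and $m=m_n\to\infty$ slowly enough,*
$$\widehat\Phi^{-1/2}\{p(\widehat{\boldsymbol\gamma}_n-\boldsymbol\gamma_p)-\widehat\mu\}\Rightarrow N(0,I_q).$$

## 4 A GARCH example

Let the rows be independent copies of the stationary GARCH(1,1) process of Bollerslev (1986),
$$w_t=\sqrt{v_t}\,e_t,\qquad v_t=1-a-b+aw_{t-1}^2+bv_{t-1},\qquad a,b\ge0.$$
Here the $e_t$ are i.i.d. with mean $0$ and variance $1$, and $\nu=\operatorname{Var}(e_t^2)<\infty$. Assume the usual fourth moment condition $(a+b)^2+a^2\nu<1$. The variables $y_t=w_t^2-v_t$ are martingale differences, and
$$w_t^2-1=y_t+a\sum_{j\ge1}(a+b)^{j-1}y_{t-j}.$$
Thus (b′) holds. Computing $\mathrm Ey_t^2=\nu\,\mathrm Ev_t^2$ from the recursion gives
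$$\tau_i\to\tau=\nu\,\frac{1-(a+b)^2}{1-(a+b)^2-a^2\nu}\Big(\frac{1-b}{1-a-b}\Big)^2.$$

For Gaussian $e_t$ with $a=0.05$ and $b=0.93$, the marginal kurtosis is only about $3.43$, but $\tau\approx28.0$. If $\Sigma_p=I$ and $f(t)=t$, the limiting variance is about $14$ times its value for independent Gaussian data. A nominal 95% interval based on that value has limiting coverage of about 40%. Theorem 4 restores the nominal level.

## 5 Application to the inverse cubic model

For stock returns, Li and Yao (2015) use the PSD $H(\alpha)$ with density $2(1-\alpha)^2(t-2\alpha+1)^{-3}$ on $[\alpha,\infty)$. We take $0<\alpha<1$. This law has mean one and infinite variance, so it cannot be the limit of uniformly bounded spectra. Its quantile function is $s\mapsto2\alpha-1+(1-\alpha)(1-s)^{-1/2}$.

By Jensen's inequality, (3) holds for every $\kappa>\max(0,c-1)$. Differentiating the quantile function in $\alpha$, and applying Jensen's inequality again, gives for $f=f_\kappa$
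$$g'(\alpha)=\frac1{1-\alpha}\int\Big(\frac{1+\kappa}{t+\kappa}-1\Big)\,dH(\alpha)(t)>0.$$
So a single logarithmic test function identifies $\alpha$. If the population eigenvalues are the quantiles at $i/(p+1)$, then $H_p(f_\kappa)\to g(\alpha)$ by convergence of monotone Riemann sums. Theorems 2–4 therefore apply to this heavy-tailed model with the GARCH coordinates of Sect. 4.

## 6 Proofs

The letter $C$ denotes constants independent of $n$ and $i$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $\langle A,A'\rangle=\sum A_{st}A'_{st}$. Covariances of complex variables are bilinear. Adding $\varepsilon_nI$ to $\Sigma_p$, with $\varepsilon_n\to0$ fast enough, changes our statistics by $o_P(1)$. We may thus assume that $\Sigma=\Sigma_p$ is invertible.

Let $\mathrm E_0$ denote expectation for i.i.d. standard Gaussian entries. We use four known facts about that case. In the first three, (a) and (c) hold and $\|\Sigma\|$ is bounded.

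- **(G1)** The process $M_n=n(\underline s_n-\underline s_n^0)$ converges in law, uniformly on compact subsets of $\mathcal O=\mathbb C\setminus(\mathcal I\cup\{0\})$. The limit is Gaussian, with mean $\frac14\partial_z\Gamma(u(z),u(z))$ and covariance $\partial_{z_1}\partial_{z_2}\Gamma(u(z_1),u(z_2))$. This is Lemma 1.1 of Bai and Silverstein (2004), combined with Cauchy's formula and rewritten by means of (1).
- **(G2)** For nonreal $z$ and $\xi=-z\underline s(z)$, we have $\max_i|\mathrm E_0[\Sigma^{1/2}(S_n-z)^{-1}\Sigma^{1/2}]_{ii}-L_{ii}(u(z))/\xi|\to0$. This follows from Theorem 1 of Rubio and Mestre (2011).
- **(G3)** At finitely many nonreal points, the variables $\operatorname{tr}\underline G(z)\Psi_k$, $1\le k\le m$, converge jointly to centered Gaussian variables. These are independent for different $k$ and have covariance $2\lim\{n^{-1}\operatorname{tr}\underline G(z_1)\underline G(z_2)-\underline s(z_1)\underline s(z_2)\}$. This is the real second order freeness of Mingo and Popa (2013), applied to the Haar eigenvectors of $\underline S_n$ given its eigenvalues.
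- **(G4)** For $r\le n$, the singular values of an $r\times n$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). If $r\le n/4$, each moment of $\sqrt n/s_{\min}$ is bounded for large $n$ (Halko et al., 2011, Proposition 10.4).

### 6.1 Lemmas

Write $\mathbf w=(w_{i1},\dots,w_{in})^T$ for the $i$-th row. Define linear maps on $n\times n$ matrices by
$$(\mathcal K_iA)_{rs}=\sum_{t,t'}\operatorname{cum}(w_{ir},w_{is},w_{it},w_{it'})A_{tt'},\qquad\mathcal T_iA=\mathrm E[\mathbf w\,\mathbf w^TA\mathbf w].$$
For symmetric $A$ and $A'$,
$$\operatorname{Cov}(\mathbf w^TA\mathbf w,\mathbf w^TA'\mathbf w)=2\langle A,A'\rangle+\langle A,\mathcal K_iA'\rangle.\tag{5}$$
In particular, $\langle I,\mathcal K_iI\rangle=n(\tau_i-2)$.

**Lemma 1** *Under* (b1) *and* (b2)*, the following hold uniformly in $i$ and $n$.*

(i) *$\mathrm E\mathbf w=0$, $\mathrm E\mathbf w\mathbf w^T=I$ and $\mathrm E|\mathbf w^TA\mathbf w-\operatorname{tr}A|^2\le C\|A\|_{HS}^2$.*

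(ii) *The variables $|\mathbf w^TA\mathbf w|^2$, where $A$ has zero diagonal and $\|A\|_{HS}\le1$, are uniformly integrable.*

(iii) *The maps $\mathcal K_i$ and $\mathcal T_i$ have operator norm at most $C$ and Hilbert–Schmidt norm at most $C\sqrt n$.*

*Moreover,* (b′) *implies* (b) *and the following statement.*

(iv) *The variables $n^{-1}|\sum_ta_t(w_{it}^2-1)|^2$, where $|a_t|\le1$, are uniformly integrable. With $\Psi_0=I$ and fixed $k,l\ge0$, we have $n^{-1}\langle\Psi_k,\mathcal K_i\Psi_l\rangle=(\tau_i-2)1_{\{k=l\}}+o(1)$, uniformly in $i$.*

*Proof* Let $y_t,y_t'$ be martingale differences for a common filtration, and let $r\ge2$. Two applications of the Burkholder and Minkowski inequalities, with Hölder's inequality between them, give
$$\Big\|\sum_ty_t\sum_{s<t}A_{st}y_s'\Big\|_{L^r}\le C_r\sup_t\|y_t\|_{L^{2r}}\sup_s\|y_s'\|_{L^{2r}}\|A\|_{HS}.\tag{6}$$
With $r=2$, this bounds the off-diagonal part of the form in (i). Condition (b2) bounds the diagonal part.

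For (ii), truncate $w_{it}$ at a high level and subtract the conditional mean. This writes the row as a bounded martingale difference sequence plus one that is uniformly small in $L^4$. By (6), the form is the sum of a term bounded in $L^4$ and a term arbitrarily small in $L^2$.

The operator norm bounds in (iii) follow from (i), (5) and the Cauchy–Schwarz inequality. The map $\mathcal T_i$ has rank at most $n$, which bounds its Hilbert–Schmidt norm. By the martingale property, a fourth cumulant vanishes unless its largest time index occurs at least twice. Hence
$$\|\mathcal K_i\|_{HS}^2\le6\sum_t\|\mathcal K_i(\mathbf e_t\mathbf e_t^T)\|_{HS}^2\le Cn,$$
where the $\mathbf e_t$ are the coordinate vectors.

Under (b′), the lag-$h$ covariance of the squares is bounded by $\sum_j\vartheta_j\vartheta_{j+h}$, which is summable in $h$. This gives (b2). It also gives the second part of (iv), because $\operatorname{tr}\Psi_k\Psi_l=n1_{\{k=l\}}$ and consecutive diagonal entries of $\Psi_k$ differ by $O(1/n)$.

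Finally, $n^{-1/2}\sum_ta_t\Pi_{i,t-j}w_{it}^2$ is a martingale sum of $L^2$ norm at most $\vartheta_j$. The variables $(\Pi_{i,t-j}w_{it}^2)^2$ are uniformly integrable, so the truncation argument makes the square of this sum uniformly integrable for each $j$. Summing over $j$ proves the first part of (iv), and hence (b3). □

Let $Z$ be a complex symmetric $p\times p$ matrix, and let $D$ be a diagonal $n\times n$ matrix with $\|D-I\|\le1/2$. Call $(Z,D)$ *$R$-regular* if some $\omega\in\mathbb C$ with $|\omega|\le R$ satisfies $\Re(\omega D)\ge I$ and $\Re(-\omega Z)\ge I$. Put $\mathcal M=WDW^T/n-Z$ and
$$\mathcal G=\begin{pmatrix}-Z&W/\sqrt n\\W^T/\sqrt n&-D^{-1}\end{pmatrix}^{-1}=\begin{pmatrix}B&BWD/\sqrt n\\DW^TB/\sqrt n&-A\end{pmatrix},$$
where $B=\mathcal M^{-1}$ and $A=D-DW^TBWD/n$.

For nonreal $z$, the pair $(z\Sigma^{-1},I)$ is regular with $\omega=1+\mathrm i(\|\Sigma\|+|z|)/\Im z$. In this case $A=-z\underline G(z)$ and $B=\Sigma^{1/2}(S_n-z)^{-1}\Sigma^{1/2}$.

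**Lemma 2** *Assume* (a)*. Let the rows be independent and satisfy Lemma* 1(i)*, and let $(Z,D)$ be $R$-regular with $R\ge2$. Put $\mathcal G^\circ=\mathcal G-\mathrm E_0\mathcal G$. For every nonrandom matrix $\Xi$ and every nonrandom linear map $\mathcal U$ from matrices to a Euclidean space,*
$$\mathrm E|\operatorname{tr}\mathcal G^\circ\Xi|^2\le CR^C\|\Xi\|^2,\tag{7}$$
$$\mathrm E\|\mathcal U\mathcal G^\circ\|^2\le CR^C\|\mathcal U\|\,\|\mathcal U\|_{HS}.\tag{8}$$

*Proof* Regularity gives
$$\Re(\omega x^*\mathcal Mx)\ge|x|^2+|W^Tx|^2/n,\qquad x\in\mathbb C^p.\tag{9}$$
Hence $\|\Lambda B\Lambda\|\le R$ for $\Lambda=(I+WW^T/n)^{1/2}$, and so $\|\mathcal G\|\le CR$. The same bound holds for $\mathcal G^{(i)}$, the inverse obtained after deleting the $i$-th row and column, padded with zeros. Denote its lower right block by $-A^{(i)}$.

The Schur complement formula gives
$$\mathcal G=\mathcal G^{(i)}+\frac{\mathbf g\mathbf g^T}\beta,\qquad\mathbf g=\mathbf g_0-\mathcal G^{(i)}\binom0{\mathbf w/\sqrt n},\qquad\beta=\frac1{B_{ii}}=\beta_0+\frac{2\mathbf a^T\mathbf w}{\sqrt n}+\frac{\mathbf w^TA^{(i)}\mathbf w}n.\tag{10}$$
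Here $\mathbf g_0$ and $\beta_0$ do not depend on the $i$-th row $\mathbf w$, and $\mathbf a$ is the lower block of $\mathbf g_0$. We have $\mathbf g=(x,DW^Tx/\sqrt n)$, where $x_i=1$ and $\mathcal Mx=\beta\mathbf e_i$. Thus (9) yields
$$\Re(\omega\beta)\ge\max(1,|\mathbf g|^2/3)\quad\text{for every }\mathbf w.\tag{11}$$

Let a bar denote the average over $\mathbf w$. Averaging (11) gives $|\bar\beta|\ge1/R$ and $|\mathbf g_0|^2\le3R|\bar\beta|$. Suppose that $\|\Xi\|=1$, and put
$$\alpha=\mathbf g^T\Xi\mathbf g,\qquad\varrho=\frac\alpha\beta-\frac{\bar\alpha}{\bar\beta},\qquad Y=\frac\beta{\bar\beta}-1,\qquad U=\frac{\alpha-\beta\bar\alpha/\bar\beta}{\bar\beta}.$$
Then $\varrho=U-\varrho Y$, and $|\varrho|\le6R$ by (11). Both $U$ and $Y$ are centered quadratic polynomials in $\mathbf w$. By Lemma 1(i) and the preceding bounds, their conditional second moments are at most $CR^C/n$. It follows that
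$$\mathrm E_{\mathbf w}|\varrho|^2\le CR^C/n,\qquad|\mathrm E_{\mathbf w}\varrho|=|\mathrm E_{\mathbf w}\varrho Y|\le CR^C/n.$$

Now $\operatorname{tr}\mathcal G\Xi-\varrho$ does not depend on $\mathbf w$, and it is the same for every row law with mean $0$ and covariance $I$. The Efron–Stein inequality bounds the variance of $\operatorname{tr}\mathcal G\Xi$ by $CR^C$. Replacing the rows by Gaussian ones, one at a time, changes its mean by at most $CR^C$. This proves (7).

Let $\mathcal S$ be the Hermitian second moment operator of $\mathcal G^\circ$, viewed as a vector, and let $\widetilde{\mathcal G}^\circ$ be an independent copy of $\mathcal G^\circ$. Applying (7) conditionally on this copy gives
$$\|\mathcal S\|_{HS}^2=\mathrm E|\operatorname{tr}\mathcal G^\circ(\widetilde{\mathcal G}^\circ)^*|^2\le CR^C.$$
Since $\mathrm E\|\mathcal U\mathcal G^\circ\|^2=\operatorname{tr}(\mathcal U^*\mathcal U\mathcal S)\le\|\mathcal U^*\mathcal U\|_{HS}\|\mathcal S\|_{HS}$, we obtain (8). □

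Put $N_k(z)=\operatorname{tr}\underline G(z)\Psi_k$ for $k\ge0$, and $\widetilde K_n(z_1,z_2)=K_n(u(z_1),u(z_2))$.

**Lemma 3** *Assume* (a)–(c) *and that $\|\Sigma\|$ is bounded. Let $m=0$, or let $m\ge1$ and assume* (b′)*. Let $N$ be the real part of a fixed linear combination of variables $N_k(z)$ with $0\le k\le m$ and $z$ nonreal. Then*
$$\mathrm Ee^{\mathrm iN}=\mathrm E_0e^{\mathrm iN}\exp(\mathrm ia_n-v_n/2)+o(1).$$
*Here $a_n$ and $v_n$ are the formal mean and variance of $N$ obtained from the following rules,*
$$\text{mean of }N_0(z)=\tfrac12\partial_z[\widetilde K_n(z,z)],$$
$$\text{covariance of }N_0(z_1),N_0(z_2)=\partial_{z_1}\partial_{z_2}\widetilde K_n(z_1,z_2),$$
$$\text{covariance of }N_k(z_1),N_k(z_2)=\underline s(z_1)\underline s(z_2)\widetilde K_n(z_1,z_2)\quad(k\ge1),$$
*with all other means and covariances equal to zero. The number $v_n$ may be negative.*

*Proof* For $\zeta=(z,d_1,\dots,d_m)$, take $Z=z\Sigma^{-1}$ and $D=I+\sum_kd_k\Psi_k$. On a small fixed polydisc around each point $(z,0)$ that occurs in $N$, these pairs are regular with a single $\omega$. At the center,
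$$N_0(z)=-\partial_z\log\det\mathcal M+\frac{p-n}z,\qquad N_k(z)=\frac1z\,\partial_{d_k}\log\det\mathcal M\quad(k\ge1).\tag{12}$$

For $s\in[0,1]$, let $\mathrm E_s$ refer to the matrix in which each row, independently, has its original law with probability $s$ and is Gaussian otherwise. Lemma 2 applies to this matrix. All estimates below are uniform in $s$ and on the polydiscs. Let $\mathrm E_i^1$ and $\mathrm E_i^0$ integrate row $i$ under its original law and under the Gaussian law, respectively.

Put $b_i=\mathrm E_0B_{ii}$ and $\mathsf A=\mathrm E_0A$. By the symmetries of Gaussian columns, $\mathsf A$ is diagonal, and it is scalar when $D=I$. Also, the off-diagonal blocks of $\mathrm E_0\mathcal G$ vanish. Write $Y_i(\zeta)$ for the variable $Y$ in the proof of Lemma 2.

*Step 1: covariances.* With subscripts $1,2$ referring to $\zeta_1,\zeta_2$, we claim that
$$\sum_i\mathrm E_s\Big|(\mathrm E_i^1-\mathrm E_i^0)Y_i(\zeta_1)Y_i(\zeta_2)-\frac{b_{i,1}b_{i,2}}{n^2}\langle\mathsf A_1,\mathcal K_i\mathsf A_2\rangle\Big|=O(n^{-1/4}).\tag{13}$$
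By (5) and (10), the difference of expectations equals
$$\frac1{\bar\beta_1\bar\beta_2}\Big\{\frac{\langle A_1^{(i)},\mathcal K_iA_2^{(i)}\rangle}{n^2}+\frac{2\mathbf a_1^T\mathcal T_iA_2^{(i)}+2\mathbf a_2^T\mathcal T_iA_1^{(i)}}{n^{3/2}}\Big\}.\tag{14}$$
The matrix $A-A^{(i)}$ has rank at most one and bounded norm. Hence (8) and Lemma 1(iii) give
$$\mathrm E_s\|\mathcal U(A^{(i)}-\mathsf A)\|^2\le C\sqrt n\tag{15}$$
when $\mathcal U$ is $\mathcal K_i$, $\mathcal T_i$ or the projection onto the diagonal. The quantities $1/|\bar\beta|$, $|\mathbf a|/|\bar\beta|$ and $\|A^{(i)}\|_{HS}/\sqrt n$ are bounded. Replacing $A^{(i)}$ by $\mathsf A$ in (14) therefore costs $O(n^{-5/4})$ in $L^1$.

The vectors $\mathbf v_i=\mathcal T_i\mathsf A_2/\sqrt n$ are nonrandom and bounded. By (10), up to errors $O(n^{-1/2})$ in $L^2$,
$$1/\bar\beta=B_{ii},\qquad\mathbf a^T\mathbf v_i/\bar\beta=\mathbf e_i^T\mathcal G\binom0{\mathbf v_i}.$$
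Consider the two maps that send $\mathcal G$ to the vectors, indexed by $i$, of these right-hand sides. Both have bounded norm and rank at most $p$. So (8) gives
$$\sum_i\mathrm E_s\big\{|1/\bar\beta-b_i|^2+|\mathbf a^T\mathbf v_i/\bar\beta|^2\big\}\le C\sqrt n.$$
The same holds with the subscripts exchanged, and (13) follows by the Cauchy–Schwarz inequality. By Cauchy's formula, (13) may be differentiated at the centers of the polydiscs.

*Step 2: remainders.* Let $h(y)=|y|^3/(1+|y|)$. This function is convex and satisfies $h(\lambda y)\le\lambda^3h(y)$ for $\lambda\ge1$. We claim that
$$\sum_i\mathrm E_s\mathrm E_i^j\{h(Y_i)+h(\partial Y_i)\}\to0,\qquad j=0,1,\tag{16}$$
where $\partial$ is any partial derivative at the center. By Cauchy's formula and convexity, it suffices to treat $Y_i$. Split it into four terms.

- The linear term in $\mathbf w$ has fourth moment $O(n^{-2})$, by Lemma 1(i) for a rank-one matrix.
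- The off-diagonal quadratic term is $n^{-1/2}$ times a variable with uniformly integrable square, by Lemma 1(ii).
- The term coming from the diagonal of $A^{(i)}-\mathsf A$ has second moment $O(n^{-3/2})$, by (15).
- The term $(\mathbf w^T\mathsf A\mathbf w-\operatorname{tr}\mathsf A)/(n\bar\beta)$ is a bounded multiple of $\delta_i$ if $m=0$, so (b2) and (b3) apply. If $m\ge1$, Lemma 1(iv) applies.

Each term contributes $o(1)$ to (16).

*Step 3: interpolation.* We have $\det\mathcal M=\bar\beta(1+Y_i)\det\mathcal M^{(i)}$, where $\mathcal M^{(i)}$ is the principal submatrix without index $i$. By (12), for fixed coefficients $\lambda_j$,
$$N=N^{(i)}+\Re\sum_j\lambda_j\frac{\partial_jY_i(\zeta_j)}{1+Y_i(\zeta_j)},$$
where $N^{(i)}$ does not depend on row $i$. Each fraction equals $\partial_j\log\beta-\partial_j\log\bar\beta$. It is bounded by Carathéodory's inequality, since $\omega\beta$ and $\omega\bar\beta$ have positive real part on the polydisc.

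Put $U_1=\Re\sum_j\lambda_j\partial_jY_i(\zeta_j)$ and $U_2=-\Re\sum_j\lambda_j(Y_i\partial_jY_i)(\zeta_j)$. Using
$$\frac{\partial Y}{1+Y}=\partial Y-Y\partial Y+Y^2\frac{\partial Y}{1+Y},\qquad\Big|\frac{\partial Y}{1+Y}\Big|\le C\min(1,|Y|+|\partial Y|),$$
we obtain
$$e^{\mathrm i(N-N^{(i)})}=1+\mathrm iU_1+\mathrm iU_2-\tfrac12U_1^2+O\Big(\sum_j\{h(Y_i(\zeta_j))+h(\partial_jY_i(\zeta_j))\}\Big).$$
The variable $U_1$ is centered under both row laws. For $\chi(s)=\mathrm E_se^{\mathrm iN}$, (13) and (16) now give
$$\chi'(s)=\sum_i\mathrm E_s(\mathrm E_i^1-\mathrm E_i^0)e^{\mathrm iN}=\sum_i\psi_i\,\mathrm E_se^{\mathrm iN^{(i)}}+o(1),$$
with nonrandom $\psi_i=O(1/n)$ that do not depend on $s$. Since $\mathrm E_s|N-N^{(i)}|=O(n^{-1/2})$, integration yields $\chi(1)=\chi(0)\exp(\sum_i\psi_i)+o(1)$.

By the form of $U_1$ and $U_2$, this exponential factor is the one obtained by giving $\log\det\mathcal M(\zeta)$ the formal mean $-\frac12\mathsf K(\zeta,\zeta)$ and the formal covariance
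$$\mathsf K(\zeta_1,\zeta_2)=n^{-2}\sum_ib_{i,1}b_{i,2}\langle\mathsf A_1,\mathcal K_i\mathsf A_2\rangle.$$

*Step 4: evaluation.* At $D=I$ we have $\mathsf A=(\xi+o(1))I$. So (G2) gives $\mathsf K=\widetilde K_n+o(1)$, and this relation may be differentiated in $z_1$ and $z_2$.

Next, $b_i$ is a symmetric function of the diagonal entries of $D$, and $\operatorname{tr}\Psi_k=0$ for $k\ge1$. At $D=I$, therefore, $\partial_{d_k}b_i=0$ and
$$\partial_{d_k}\mathsf A=\mathrm E_0A\Psi_kA=(\mathrm E_0A_{11}^2-\mathrm E_0A_{12}^2)\Psi_k=(\xi^2+o(1))\Psi_k.$$
The last two equalities use exchangeability of the columns, the bound $\|A\|\le C$, and (15). Lemma 1(iv) and (12) then give the stated rules. □

**Lemma 4** *Assume* (a) *and* (b)*. Let $P$ be a nonrandom orthogonal projection of rank $r$, where $r/n\to\rho>0$. With probability tending to one, the $\min(r,n)$ largest eigenvalues of $W^TPW/n$ lie in any given neighborhood of $\mathcal J=[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$.*

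*Proof* By continuity in $\Sigma$, the conclusions of Lemmas 2 and 3 about $\underline G$ hold for $\Sigma=P$. In this case $L(u)=P/(1-u)$, and (1) reads $z=u+\rho u/(u-1)$. So $1/(1-u(z))$ is analytic off $\mathcal J$.

By (7), the variable $N_0(z)-\mathrm E_0N_0(z)$ is bounded in $L^2$. Lemma 3 therefore implies, for nonreal $z$,
$$\mathrm EN_0(z)-\mathrm E_0N_0(z)=k_n\,\partial_z(1-u(z))^{-2}+o(1),\qquad k_n=\frac1{2n}\sum_i(\tau_i-2)P_{ii}^2.\tag{17}$$
By (7) again, the left side is $O(|\Im z|^{-C})$ on bounded sets.

Choose a smooth $\varphi$ supported in the given neighborhood, with $0\le\varphi\le1$ and $\varphi=1$ near $\mathcal J$. If $\rho\ne1$, require also that $\varphi(0)=0$. The Helffer–Sjöstrand formula states that
$$\operatorname{tr}\varphi(\underline S_n)=\frac1\pi\int_{\mathbb C}\bar\partial\widetilde\varphi(z)N_0(z)\,d^2z.$$
Here $\widetilde\varphi$ is a compactly supported extension of $\varphi$, equal to $1$ near $\mathcal J$, for which $\bar\partial\widetilde\varphi$ vanishes to a sufficiently high order on the real axis. By Stokes' theorem, the main term of (17) contributes the integral of a derivative over a closed curve, which is zero.

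Dominated convergence and (G4) now give
$$\mathrm E\operatorname{tr}\varphi(\underline S_n)=\mathrm E_0\operatorname{tr}\varphi(\underline S_n)+o(1)=n_0+o(1),$$
where $n_0=\min(r,n)$ if $\rho\ne1$, and $n_0=n$ otherwise. The number of exceptional eigenvalues is at most $n_0-\operatorname{tr}\varphi(\underline S_n)$, so its expectation tends to zero. □

**Lemma 5** *Let $x\in\mathbb R$ and $r>0$. Let $\Delta_n$ be random functions that are analytic near the disc $|z-x|\le r$ with probability tending to one. Suppose that $\mathrm E|\Delta_n(z)|\le C|\Im z|^{-k}$ on the boundary circle, for an integer $k\ge0$. Then $\Delta_n$ and $\Delta_n'$ are $O_P(1)$, uniformly on $|z-x|\le r/2$.*

*Proof* Apply Cauchy's formula to $\{(z-x)^2-r^2\}^k\Delta_n(z)$. On the circle, the first factor has modulus $(2r|\Im z|)^k$. □

### 6.2 Proofs of the theorems

All the sequences $\mu_n$ and $\Phi_n$ below are bounded. It is thus enough to argue along subsequences on which the kernels $K_n$ converge.

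*Proof of Theorem 1* The function $u_n^0$ maps the upper half-plane into itself. It increases on the real intervals to the left and to the right of $\mathcal I$, and by (1) it never equals a positive eigenvalue of $\Sigma$ there. So, for large $n$, the curve $u_n^0(\mathcal C)$ winds once around the spectrum of $\Sigma$. It winds around $0$ exactly when $\mathcal C$ does. Applying this to smaller rectangles shows that $L(u(z))$ is bounded on compact subsets of $\mathcal O$, for large $n$. By Montel's theorem, we may assume that $\widetilde K_n$ converges locally uniformly. Denote its limit by $K(u(z_1),u(z_2))$.

By Lemma 4 with $P=I$, the eigenvalues of $S_n$ lie in any given neighborhood of $\mathcal I$ with probability tending to one. Let $M_n^g$ be an independent Gaussian version of $M_n$. By (7),
$$\mathrm E|M_n(z)-M_n^g(z)|\le C|\Im z|^{-C}$$
on bounded sets. Lemma 5, Cauchy's formula and (G1) show that $M_n$ is tight for uniform convergence on compact subsets of $\mathcal O$.

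Lemma 3 and (G1) identify the limit at nonreal points, and hence everywhere. It is Gaussian, with mean and covariance
$$\partial_z\Big[\Big(\frac\Gamma4+\frac K2\Big)(u(z),u(z))\Big],\qquad\partial_{z_1}\partial_{z_2}(\Gamma+K)(u(z_1),u(z_2)).\tag{18}$$

Replace $\underline s_n$ by $\underline s_n^0$ in (2), and substitute $u=u_n^0(z)$. By (1),
$$z\,d\underline s_n^0=\Big\{\frac{1-p/n}u+\frac pn\int\frac{dH_p(t)}{u-t}\Big\}du,$$
so the resulting expression is exactly $H_p(f)$. This is the residue calculation of Li and Yao (2015).

Now put $\underline s^\lambda=\underline s_n^0+\lambda M_n/n$. Differentiating in $\lambda$ and integrating by parts in $z$, we get
$$p\{\widehat H(f)-H_p(f)\}=-\frac1{2\pi\mathrm i}\int_0^1\oint_{\mathcal C}M_n\,f(-1/\underline s^\lambda)\,dz\,d\lambda=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}M_n(z)f(u(z))\,dz+o_P(1).$$
The theorem follows from (18) by one more integration by parts in each variable. □

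*Proof of Theorem 2* Let $\eta=\eta_n$ be a nonrandom sequence with a positive limit. For a parameter $\epsilon$, put $T=\eta(\Sigma^{-1}+\epsilon I)$, and denote its eigenvalues by $T_j$. Let $B(\epsilon)$ and $A(\epsilon)$ be the blocks of $\mathcal G$ for $(Z,D)=(-T,I)$. For $\epsilon>0$, they correspond to the point $z=-\eta$ and the population matrix
$$\Sigma_\epsilon=(\Sigma^{-1}+\epsilon I)^{-1},\qquad\|\Sigma_\epsilon\|\le1/\epsilon.$$
For $\epsilon\ge0$, define $\xi_n>0$ and $X_n(\epsilon)$ by
$$\xi_n+\frac1n\sum_j\frac{\xi_n}{T_j+\xi_n}=1,\tag{19}$$
$$X_n(\epsilon)=\log\det(WW^T/n+T)-\sum_j\log(T_j+\xi_n)-n(\xi_n-1-\log\xi_n).$$
By (19), the last expression is stationary in $\xi_n$. Hence
$$\partial_\epsilon X_n=\eta\Big\{\operatorname{tr}B-\sum_j\frac1{T_j+\xi_n}\Big\},\qquad\partial_\eta X_n=\frac{\operatorname{tr}A-n\xi_n}\eta.\tag{20}$$
The second derivative listed is $M_n(-\eta)$ for the population $\Sigma_\epsilon$.

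*Step 1: a bound on $B$.* Let $P$ project onto eigenvectors of the $r=\min(p,\lfloor n/4\rfloor)$ largest eigenvalues of $\Sigma$. By tightness of $(H_p)$, there is $t_0>0$ such that $T\ge t_0(I-P)$ for all $\epsilon\ge0$. Let $s_P$ be the $r$-th singular value of $PW/\sqrt n$, and let $s_I=\|W\|/\sqrt n$. For every real vector $x$,
$$s_P|Px|\le|W^Tx|/\sqrt n+s_I|(I-P)x|.$$
It follows that
$$\|B(\epsilon)\|\le C(1+s_I^2)(1+s_P^{-2}),\qquad\epsilon\ge0.\tag{21}$$
By Lemma 4, the right side is at most a constant with probability tending to one. By (G4), its Gaussian moments are bounded. Also, (19) gives $1\le\xi_n+\frac14+p\xi_n/(nt_0)$, so $\xi_n$ is bounded away from zero.

*Step 2: Gaussian entries.* Here we may take $T$ diagonal. Let $\epsilon\in[0,1]$, and put $\widehat\xi=n^{-1}\operatorname{tr}A=1-p/n+n^{-1}\operatorname{tr}BT$. The gradients of $\operatorname{tr}B$ and $\operatorname{tr}A$ in $W$ are $-2B^2W/n$ and $-2BTBW/n$, and $0\le BTB\le B$. By (21) and the Gaussian Poincaré inequality, both traces have bounded variance.

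Gaussian integration by parts gives
$$1-T_j\mathrm E_0B_{jj}=\mathrm E_0(BWW^T/n)_{jj}=\mathrm E_0[\widehat\xi B_{jj}]-n^{-2}\mathrm E_0(BWW^TB)_{jj}.$$
Since $BWW^TB/n\le B$, we obtain $(T_j+\mathrm E_0\widehat\xi)\,\mathrm E_0B_{jj}=1+O(1/n)$, uniformly in $j$. Substituting in the formula for $\widehat\xi$ shows that $\mathrm E_0\widehat\xi$ solves (19) up to $O(1/n)$.

The left side of (19) has derivative at least one in $\xi_n$. Thus $\mathrm E_0\widehat\xi=\xi_n+O(1/n)$, and $\mathrm E_0B_{jj}=(T_j+\xi_n)^{-1}+O(1/n)$. Therefore both quantities in (20) are bounded in $L^1$, uniformly in $\epsilon\in[0,1]$.

*Step 3: general entries.* For nonreal $\epsilon$, the pair $(-T,I)$ is regular with $\omega=1-\mathrm i(1+\eta|\epsilon|)/(\eta\Im\epsilon)$, whatever the size of $\Sigma$. By (21), the matrices $B(\epsilon)$ and $A(\epsilon)$ are analytic on a fixed disc around $0$, with probability tending to one.

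Apply (7) and Lemma 5 to the differences between $\operatorname{tr}B$, $\operatorname{tr}A$ and independent Gaussian versions of them. These differences are $O_P(1)$, uniformly near $\epsilon=0$. Together with Step 2, this gives
$$M_n(-\eta_n)=O_P(1),\qquad\lim_{\epsilon\downarrow0}\limsup_n\mathrm P\big(|X_n(\epsilon)-X_n(0)|>\delta\big)=0\quad\text{for all }\delta>0.\tag{22}$$

Now fix $\epsilon>0$, and let $M_n^\epsilon$ be the process $M_n$ for the population $\Sigma_\epsilon$. For a suitable contour to the right of $-\eta$,
$$X_n(\epsilon)=-\frac1{2\pi\mathrm i}\oint\log(z+\eta)M_n^\epsilon(z)\,dz,$$
because both sides have the same derivative in $\eta$ and vanish as $\eta\to\infty$. By (18), the variables $X_n(\epsilon)$ for finitely many sequences $\eta$ are jointly asymptotically normal. Their means are $-(\Gamma_n/4+K_n/2)$ and their covariances are $\Gamma_n+K_n$. These kernels are computed for $\Sigma_\epsilon$, at the corresponding points $u_\epsilon(-\eta)$.

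As $\epsilon\downarrow0$, (19) shows that $\kappa_\epsilon=-u_\epsilon(-\eta)$ tends to $\kappa=-u(-\eta)$. The relevant matrix $L$ is $\{I+\kappa_\epsilon(\Sigma^{-1}+\epsilon I)\}^{-1}$, and it tends to $L(-\kappa)$ in norm, uniformly in $n$. By (22), the same normal approximation therefore holds at $\epsilon=0$.

*Step 4: the estimator.* Given $\kappa$ satisfying (3), take
$$\eta_n=\kappa\Big\{1-\frac pn\int\frac t{t+\kappa}\,dH_p(t)\Big\}.$$
This sequence has a positive limit, and $\xi_n=\eta_n/\kappa$ at $\epsilon=0$. Let $\phi_n(\eta)$ be the concave function maximized in (4). Direct substitution gives
$$\phi_n(\eta_n)=pH_p(f_\kappa)+X_n(0),\qquad\phi_n'(\eta_n)=M_n(-\eta_n)=O_P(1).$$
Moreover, $-\phi_n''(\eta)\ge n\,\underline s_n(-2\eta_n)^2\ge n/C$ on $(0,2\eta_n]$, with probability tending to one. Thus $\widehat\eta=\eta_n+O_P(1/n)$, and
$$p\{\widehat H(f_\kappa)-H_p(f_\kappa)\}=X_n(0)+O_P(1/n).$$
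Step 3 completes the proof. □

*Proof of Theorem 4* By the resolvent identity and the convergence of $\underline s_n$, the kernel $\widehat Q$ converges in probability, locally uniformly, to
$$Q(z_1,z_2)=\frac{u(z_1)-u(z_2)}{z_1-z_2}.$$
By (1), $2\log Q(z_1,z_2)=\Gamma(u(z_1),u(z_2))$. Hence $\widehat\Gamma$ is consistent.

Fix $m$, and first suppose that $\|\Sigma\|$ is bounded. For $k\ge1$ we have $\mathrm E_0N_k(z)=0$. So (7), Lemma 4 and Lemma 5 show that $N_k$ is tight on compact subsets of $\mathcal O$. By Lemma 3 and (G3), along our subsequence,
$$V_1,\dots,V_m\ \text{ converge to i.i.d. centered Gaussian processes with covariance }2(Q-1)+K.\tag{23}$$

In the setting of Theorem 2, (23) holds for each $\Sigma_\epsilon$ at the points $-\eta_n$. For nonreal $\epsilon$, we have $\mathrm E_0\operatorname{tr}A(\epsilon)\Psi_k=0$. By (7), (21) and Lemma 5,
$$\operatorname{tr}\{A(\epsilon)-A(0)\}\Psi_k=\epsilon\,O_P(1)$$
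uniformly for small $\epsilon$. Letting $\epsilon\downarrow0$ gives (23) for $\Sigma$ at the points $-\eta_n$.

It remains to replace $\eta_n$ by $\widehat\eta$. The variables $N_k(-\eta_n)$ and $N_k(-\eta_n-n^{-1/2})$ are both $O_P(1)$, and $|N_k''|\le Cn$ near these points. Hence $N_k'(-\eta_n)=O_P(\sqrt n)$. Since $\widehat\eta-\eta_n=O_P(1/n)$, we get $N_k(-\widehat\eta)-N_k(-\eta_n)=o_P(1)$.

In both settings, (23) shows that each entry of $\widehat\mu-\mu_n$ and $\widehat\Phi-\Phi_n$ converges in law to an average of $m$ i.i.d. centered quadratic functionals of a Gaussian process. The variance of such a functional is bounded independently of $m$ and of the subsequence. By Chebyshev's inequality, the upper limit of the probability in the theorem is at most $C/(m\varepsilon^2)$. The last assertion follows by a diagonal argument and Slutsky's lemma. □
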